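# Non-uniform indirect stabilization of cubic coupled wave systems with constant coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two defocusing cubic wave equations with Dirichlet conditions in a smooth bounded domain of $\mathbb R^3$. They are coupled through the velocities and only one of them is damped; the damping and coupling coefficients are positive constants. We prove that the exponential decay obtained by Ayechi, Khenissi and Laurent on bounded sets of data is not uniform. In every such domain and for every large $E_0$, some solution with energy comparable to $E_0$ keeps almost all of it up to time $E_0^\gamma$, where $\gamma>0$ is a small absolute constant. Conversely, a time $O(E_0^2)$ always suffices to halve the energy.

## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary, and let $a,b$ be positive constants. We are interested in the large solutions of

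$$
\begin{cases}
\partial_{tt}u-\Delta u+a\,\partial_tu+b\,\partial_tv+u^3=0&\text{in }\Omega\times\mathbb R_+^*,\\
\partial_{tt}v-\Delta v-b\,\partial_tu+v^3=0&\text{in }\Omega\times\mathbb R_+^*,\\
u=v=0&\text{on }\partial\Omega\times\mathbb R_+^*.
\end{cases}\tag{1.1}
$$

Data in $(H^1_0(\Omega))^2\times(L^2(\Omega))^2$ give a unique global solution [2, Theorem 2.1]. Its energy

$$E(t)=\frac12\int_\Omega\big(|\nabla_{t,x}u|^2+|\nabla_{t,x}v|^2\big)dx+\frac14\int_\Omega(u^4+v^4)\,dx$$

satisfies $E'=-a\int_\Omega|\partial_tu|^2dx$.

Ayechi, Khenissi and Laurent [2] proved that for each $E_0$ there are $C,\beta>0$ such that

$$E(0)\le E_0\ \Longrightarrow\ E(t)\le Ce^{-\beta t}E_0\quad\text{for all }t\ge0.\tag{1.2}$$

Their theorem allows localized coefficients under a geometric control condition, and general analytic, defocusing, subcritical nonlinearities. It rests on compactness and does not say how $C$ and $\beta$ depend on $E_0$. In (1.1) there is no geometric obstruction, and the constants would be independent of $E_0$ if both equations were damped (Remark 4.1). Our main result shows that with one damping they are not.

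**Theorem 1.1.** *There is an absolute constant $\gamma>0$ with the following property. For every smooth bounded domain $\Omega\subset\mathbb R^3$ and all constants $a,b>0$, there is $c>0$ such that, for every sufficiently large $E_0$, system (1.1) has a solution with $cE_0\le E(0)\le E_0$ and*

$$E(t)\ge(1-E_0^{-\gamma})\,E(0)\qquad\text{for }0\le t\le E_0^\gamma.$$

A power of the energy is the right scale, as a multiplier argument shows.

**Theorem 1.2.** *There is $c=c(\Omega,a,b)>0$ such that every solution of (1.1) satisfies*

$$E(t)\le3E(0)\exp\big(-ct/(1+E(0))^2\big).$$

Thus, for large $E_0$, the longest half-life among solutions of energy at most $E_0$ lies between $E_0^\gamma$ and $CE_0^2$. Any constants in (1.2) must satisfy $C\ge\frac c2\exp(\beta E_0^\gamma)$. Likewise, the observability inequality $E(0)\le C\int_0^T\!\int_\Omega a|\partial_tu|^2$ of [2, Theorem 3.1] requires $\max(C,T)\ge E_0^\gamma$. Our $\gamma$ is very small. We do not determine the optimal exponent, and we do not treat variable coefficients or other nonlinearities.

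The mechanism is a loss of resonance. We take for $v$ a random wave of frequency $k$ and amplitude $(\lambda k)^{1/2}$, with $\lambda$ large. The term $v^3$ then acts as a mass and shifts the time frequency of $v$ by about $\lambda$. The first equation is driven off resonance, so $u$ stays smaller than $v$ by a factor $\lambda$ and little energy is dissipated. The difficulty is to justify this far beyond the nonlinear time $1/\lambda$, in an arbitrary domain.

For a single damped semilinear wave equation, decay with constants independent of the data goes back to Zuazua [17], under stronger geometric assumptions and structural conditions on the nonlinearity. Decay on bounded sets for all subcritical powers is due to Dehman, Lebeau and Zuazua [7], and to Joly and Laurent [10] under geometric control and analyticity. For velocity couplings, Alabau-Boussouira, Wang and Yu [1] treat nonlinear dampings, and Moumni, Pignotti, Salhi and Tilioua [13] treat small semilinear solutions with delay. None of these works bounds the decay time from below in terms of the energy.

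Slow dissipation through nonlinear detuning is known for finite chains of oscillators, by Hairer and Mattingly [9] and Cuneo, Eckmann and Wayne [6]; we borrow this idea. On $\mathbb T^3$, Oh, Pocovnicu and Tzvetkov [14] used the self-consistent mass created by random data. Bringmann, Deng, Nahmod and Yue [5] solved the renormalized equation on $\mathbb T^3$ for waves of amplitude $k^{1/2}$ at all frequencies $k$. We have a single frequency scale, but no translation invariance. We use spaces of Bourgain's type and remove a resonant density term, in the spirit of [4], and we use the tensor norms of Deng, Nahmod and Yue [8]. Counting estimates are replaced by a bilinear estimate up to the boundary, whose Euclidean step follows Klainerman and Machedon [11]. Diagram expansions are replaced by bounds on derivatives with respect to the Gaussian variables.

Section 2 contains the deterministic linear estimates. Section 3 constructs a stable approximate solution, and Section 4 proves the two theorems.

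Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and scalar product, $\langle s\rangle=1+|s|$ for real $s$, and $d(x)=\operatorname{dist}(x,\partial\Omega)$. Products of $\mathbb R^2$-valued functions are componentwise, and we write scalar and vector-valued spaces alike.

## 2. Linear estimates

Let $k$ be large and $\delta>0$ small. We set

$$\lambda=k^\delta,\qquad T=\lambda^{1/3},\qquad\nu=k^{2/5},\qquad\varepsilon=(\nu/k)^{1/2}=k^{-3/10},$$

and we let $K$ be the largest power of $2$ not exceeding $k^{1.01}$.

Constants in $\lesssim$ may depend on $\Omega,a,b,\delta$. We write $x\lessapprox y$ if $x\lesssim\lambda^Cy$ with an *absolute* exponent $C$, independent of $\delta$. In particular $\log k\lessapprox1$. For random $x$ this means $(\mathbb E|x|^r)^{1/r}\le C_r\lambda^Cy$ for every $r<\infty$, with $C$ independent of $r$. Only finitely many such exponents occur. We fix $\delta$ in terms of them, and then take $k$ large.

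For $w=k^{-1/2}(u,v)$, system (1.1) reads

$$\partial_{tt}w-\Delta w+B\partial_tw+kw^3=0,\qquad B=\begin{pmatrix}a&b\\-b&0\end{pmatrix}.\tag{2.1}$$

Let $(\phi_j)$ be a real orthonormal basis of Dirichlet eigenfunctions, $-\Delta\phi_j=\mu_j^2\phi_j$. For $n\ge1$, let $\mathcal C_n$ be the span of those with $n-1<\mu_j\le n$. We use Sogge's bound [16, Theorem 1.1]:

$$\sum_{n-1<\mu_j\le n}\phi_j(x)^2\lesssim n^2\qquad(x\in\Omega).\tag{2.2}$$

### 2.1. The mean-field system

Fix a real $\psi\in C_c^\infty(1,2)$ with $\frac3{2\pi^2}\int\psi^2\rho^2d\rho=1$. Define $A(t,\rho)\in\mathbb C^2$ and $Q(t)=\operatorname{diag}(Q_1,Q_2)$ by

$$\partial_tA=-\tfrac12BA+\tfrac i{2\rho}QA,\qquad Q_l=\frac3{2\pi^2}\int|A_l|^2\rho^2d\rho,\qquad A(0,\rho)=\lambda^{1/2}\psi(\rho)\Big(\frac{ib\rho}\lambda,1\Big).\tag{2.3}$$

Since $B+B^T\ge0$, $|A|$ is nonincreasing and the solution is global. With this $Q$, let $U(t,s,\rho)$ be the propagator of the first equation, for $s\le t$ and $\frac14\le\rho\le4$. It is a contraction. Differentiating (2.3) shows that, on $[0,T]$, the derivatives of order $r$ of $A$, $U$ and $Q$ are $O_r(\lambda^{2r+1})$.

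**Lemma 2.1.** *On $[0,T]$ we have $|A_1|\asymp\lambda^{-1/2}|\psi|$, $|A_2|\asymp\lambda^{1/2}|\psi|$ and $|U_{21}|\lesssim T/\lambda$. Moreover $\int_0^T|Q_l'|/Q_l\,dt\lesssim1$ for $l=1,2$.*

*Proof.* Where $\psi\ne0$, put $\kappa=A_1/A_2$, $\theta=(Q_2-Q_1)/(2\rho)$ and $\kappa_*=-b/(a+2i\theta)$. Then

$$\kappa'=-(\tfrac a2+i\theta)(\kappa-\kappa_*)-\tfrac b2\kappa^2,\qquad(|A_2|^2)'=b\,(\operatorname{Re}\kappa)|A_2|^2,\qquad(|A|^2)'=-a|A_1|^2.$$

As long as $|\kappa|\le10b/\lambda$ and $Q_2\ge\lambda/2$, we have $\theta\asymp\lambda$, $Q'=O(1)$ and $\kappa_*'=O(\lambda^{-2})$. Initially $\kappa-\kappa_*=O(\lambda^{-2})$, and the first equation preserves this bound because $a>0$. Hence

$$\operatorname{Re}\kappa=O(\lambda^{-2}),\quad Q'=O(\lambda^{-1}),\quad Q_2=\lambda+O(1),\quad|\kappa|=b\rho/\lambda+O(\lambda^{-2}).$$

By continuity these bounds hold on $[0,T]$, and they give the sizes of $A_1,A_2$.

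Next, $\kappa''=-(\frac a2+i\theta+b\kappa)\kappa'-i\theta'\kappa$ and $\kappa'(0)=O(1/\lambda)$. Therefore $|\kappa'/\kappa|\lesssim e^{-at/4}+1/\lambda$, which gives the integral bound.

Finally, $\partial_tU_{11}=O(1)$, so

$$\Big(\partial_t-\frac{iQ_2}{2\rho}\Big)\Big(U_{21}-\frac{ib\rho}\lambda U_{11}\Big)=\frac b2\Big(1-\frac{Q_2}\lambda\Big)U_{11}-\frac{ib\rho}\lambda\partial_tU_{11}=O(1/\lambda).$$

Integrating from $s$ to $t$ bounds $U_{21}$. ∎

### 2.2. Function spaces

We identify the endpoints of $[0,T]$ and expand functions on $[0,T]\times\Omega$ in the modes $e^{i\tau t}\phi_j$, $\tau\in\frac{2\pi}T\mathbb Z$. Functions of $(\tau,\mu)$ act as multipliers. Let $\omega=(k+\mu^2)^{1/2}$ and

$$G=\frac{1+k/\omega}{|\tau^2-\mu^2|+k+\mu},\qquad\|h\|_X=\|G^{-1/2}h\|,\qquad\|f\|_{X'}=\|G^{1/2}f\|.$$

Directly from the definition,

$$G\lesssim\frac1{k^{1/2}+|\tau|+\mu},\qquad G\lesssim\frac{1+k/\omega}{\mu\,\langle|\tau|-\mu\rangle}.\tag{2.4}$$

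Call $h$ *high* if its time frequencies satisfy $|\tau|\ge k/2$, and *low* if they satisfy $|\tau|<k/2$. We shall constantly use the following bounds and their duals:

$$\|h\|\lesssim k^{-1/4}\|h\|_X,\qquad\|h\|\lesssim k^{-1/2}\|h\|_X\ \text{ for high }h.\tag{2.5}$$

Let $P$ be the projection on $|\tau|\le\lambda k$, $\mu\le k^{12}$. We need four more Hilbert spaces.

- $Y$ is the range of $P$, with $\|h\|_Y^2=\|h\|_X^2+k^{-2}\|G^{-1}h\|^2$. On its part $\mu\le4k$, we have $\|h\|_Y\lessapprox\|h\|_X$.
- $Z\subset Y$ is given by $k\le\mu\le2k$, $\big||\tau|-\mu\big|\le\lambda^3$. On $Z$, we have $\|h\|_Y\lessapprox k^{1/2}\|h\|$.
- $X_K\subset X$ is given by $|\tau|,\mu\le K$.
- $L^2_\nu\subset L^2$ is given by $|\tau|\le\nu$.

Take $\chi\in C_c^\infty(\frac12,T-\frac12)$ equal to $1$ on $I=[1,T-1]$, with derivatives bounded independently of $k$. Put

$$L=\partial_{tt}-\Delta+B\partial_t+kQ(t),\qquad S=\chi L^{-1}\chi,\qquad S_0=PSP,$$

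where $L^{-1}$ solves the Cauchy problem with zero data at $t=0$.

**Lemma 2.2.** *We have $\|G^{-1}S\|+\|G^{-1}S^*\|+\|S\|_{X'\to X}\lessapprox1$. Consequently $\|S_0f\|_Y\lessapprox\|f\|_{X'}+k^{-1}\|f\|$.*

*Proof.* Work on one spatial mode, and let $h=L^{-1}\chi f$. Apply Gronwall's lemma to $|h'|^2+\sum_l(\mu^2+kQ_l)|h_l|^2$. By Lemma 2.1, which also gives $Q_l\gtrsim1/\lambda$,

$$\sup_t\big(|h'|+\omega|h|\big)\lessapprox\|Lh\|.\tag{2.6}$$

The equation then gives $\|(\partial_{tt}+\mu^2)\chi h\|+(k+\mu)\|\chi h\|\lessapprox(1+k/\omega)\|f\|$. This is the first bound. After time reversal, $S^*$ has the same form with $B^T$ in place of $B$, which gives the second. The third follows by interpolation between $G^{-1}S$ and $SG^{-1}$. ∎

### 2.3. Product estimates

Let $\mathfrak p$ be the linear map that sends a tensor product of functions to their pointwise product. Tensor products carry their Hilbert norms. The goal of this subsection is the following result.

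**Theorem 2.3.** *We have*

$$\|\mathfrak p\|_{Y\otimes L^2\to L^2}\lessapprox k,\qquad\|\mathfrak p\|_{Y\otimes L^2_\nu\to L^2}\lessapprox(k\nu)^{1/2},\tag{2.7}$$

$$\|\langle\tau\rangle^{1/2}\mathfrak p\|_{Z\otimes X_K\to L^2}\lessapprox k^{0.68},\tag{2.8}$$

$$\|\mathfrak p\|_{Y\otimes Z\otimes X_K\to L^2}\lessapprox k^{1.18}.\tag{2.9}$$

Its proof requires two lemmas, in which functions on $\Omega$ are extended by zero and $|\nabla|$ is the Fourier multiplier $|\xi|$ on $\mathbb R^3$.

**Lemma 2.4.** *For $f\in\mathcal C_n$ and $s\in\mathbb R$,*

$$\|f/d\|\lesssim n^{2/3}\|f\|,\qquad\|(e^{is|\nabla|}-e^{isn})f\|^2\lesssim n^{1/3}|s|\,\|f\|^2.$$

*Proof.* We may take $f$ real with $\|f\|=1$, so that $\|\nabla f\|+\|(\Delta+n^2)f\|_{L^2(\Omega)}\lesssim n$. For smooth $\varphi$, integration by parts gives

$$-\int_\Omega(\Delta+n^2)f\,(2\nabla\varphi\cdot\nabla f+f\Delta\varphi)=2\int_\Omega\nabla^2\varphi(\nabla f,\nabla f)-\frac12\int_\Omega f^2\Delta^2\varphi-\int_{\partial\Omega}\partial_{\mathbf n}\varphi\,|\partial_{\mathbf n}f|^2.$$

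A fixed $\varphi$ with $\partial_{\mathbf n}\varphi=1$ gives Rellich's bound $\int_{\partial\Omega}|\partial_{\mathbf n}f|^2\lesssim n^2$.

Now let $r_0=c_\Omega n^{-2/3}$, with $c_\Omega$ small, and $\varphi=r_0\varphi_0(d/r_0)$. Here $\varphi_0$ is smooth and convex, vanishes on $[2,\infty)$, and has $\varphi_0''\ge1$ on $[0,1]$. Then

$$|\nabla\varphi|\lesssim1,\qquad|\Delta^2\varphi|\lesssim n^2,\qquad\nabla^2\varphi=r_0^{-1}\varphi_0''\,\nabla d\otimes\nabla d+O(1).$$

The identity yields $\int_{d<r_0}|\nabla d\cdot\nabla f|^2\lesssim n^{4/3}$. Hardy's inequality along the normals gives the first claim.

For $r\le r_0$, multiply $f$ by a fixed smooth function of $d/r$ that vanishes for $d\le r/2$ and equals $1$ for $d\ge r$. Call the result $f_r$. The preceding bounds give $\|f-f_r\|\lesssim rn^{2/3}$ and

$$\|(|\nabla|-n)f_r\|\le n^{-1}\|(\Delta+n^2)f_r\|\lesssim r^{-1}n^{-1/3}.$$

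So $\|(e^{is|\nabla|}-e^{isn})f\|\lesssim rn^{2/3}+|s|r^{-1}n^{-1/3}$. If $|s|\le n^{-1/3}$, take $r=c_\Omega(|s|/n)^{1/2}$. Otherwise the claim is trivial. ∎

**Lemma 2.5.** *Fix a sign, an integer $J$ and $1\le N\le K$. Let $\Phi$ belong to the sum of the spaces $\mathcal C_{n_1}\otimes\mathcal C_{n_2}$ with $n_1\le K$, $n_2\le N$ and $n_1\pm n_2=J$. Then*

$$\int_\Omega|\Phi(x,x)|^2dx\lessapprox K^{4/3}N^2\langle J\rangle^{-1}\|\Phi\|^2.$$

*Proof.* By the maximum principle, the kernel of $(N^2-\Delta)^{-1}$ is at most $e^{-N|x-x'|}/(4\pi|x-x'|)$. Cauchy–Schwarz therefore gives

$$\int|\Phi(x,x)|^2dx\lesssim\big[(1-N^{-2}\Delta_{x'})\Phi\big]^2,\qquad[\Phi]^2:=N^3\iint e^{-N|x-x'|}|\Phi(x,x')|^2dx\,dx'.$$

The operator $1-N^{-2}\Delta_{x'}$ preserves our space and has norm at most $2$ on it. So it suffices to bound $[\Phi]$ when $\|\Phi\|=1$.

Expand $(e^{is|\nabla_x|}e^{\pm is|\nabla_{x'}|}-e^{isJ})\Phi$ as

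$$e^{\pm is|\nabla_{x'}|}\sum(e^{is|\nabla_x|}-e^{isn_1})\Phi_{n_1n_2}+\sum e^{isn_1}(e^{\pm is|\nabla_{x'}|}-e^{\pm isn_2})\Phi_{n_1n_2}.$$

Each of $n_1,n_2$ determines the other. Hence the terms of the first sum are orthogonal in $x'$, and those of the second are orthogonal in $x$. By Lemma 2.4 the squared norm is $O(K^{1/3}|s|)$. Averaging over $0\le s\le1/\sigma$, we obtain

$$\int_{||\xi_1|\pm|\xi_2|-J|\ge\sigma}|\widehat\Phi|^2\lesssim K^{1/3}/\sigma.$$

The same argument in $x'$ alone gives $\int_{|\xi_2|\ge2N}|\widehat\Phi|^2\lesssim N^{-2/3}$. Since $[\,\cdot\,]^2\le N^3\|\cdot\|^2$, the regions $|\xi_2|\ge2N$ and $\big||\xi_1|\pm|\xi_2|-J\big|\ge K$ contribute $O(N^2K^{1/3})$. This is acceptable because $|J|\le2K$.

Split the rest dyadically into pieces $\Phi_\sigma$, $1\le\sigma\le K$, with $\big||\xi_1|\pm|\xi_2|-J\big|\le\sigma$ on their Fourier support and $\|\Phi_\sigma\|^2\lesssim K^{1/3}/\sigma$. By Plancherel and Cauchy–Schwarz,

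$$[\Phi_\sigma]^2\lesssim\sup_{x_0}\int|\Phi_\sigma(x,x+x_0)|^2dx\lesssim\|\Phi_\sigma\|^2\,\sup_\xi\big|\{|\xi_2|\le2N:\ ||\xi-\xi_2|\pm|\xi_2|-J|\le\sigma\}\big|.$$

In the coordinates $r_1=|\xi-\xi_2|$, $r_2=|\xi_2|$, Lebesgue measure becomes $2\pi r_1r_2|\xi|^{-1}dr_1dr_2$, and $|r_1-r_2|\le|\xi|$.

- For the sign $+$, at fixed $r_1+r_2$ the variable $r_2$ covers a length at most $\min(|\xi|,2N)$. The volume is $O(\sigma N^2)$.
- For the sign $-$, the volume is $O(\sigma N^2(1+N/|\xi|))$, and $|\xi|\ge|J|/2$ if $\sigma\le|J|/2$. If $\sigma>|J|/2$ we use the bound $O(N^3)$.

In all cases the volume is $O(\sigma N^2K/\langle J\rangle)$. Summing over $\sigma$ finishes the proof. ∎

*Proof of Theorem 2.3.* Decompose $\Psi\in Z\otimes X_K$ according to the time frequencies $\tau_1,\tau_2$ and the clusters $n_1,n_2$. Group the terms by $\tau=\tau_1+\tau_2$, the signs $s_1,s_2$ of $\tau_1,\tau_2$, the dyadic size $N$ of $n_2$, and $J=s_1n_1+s_2n_2$. The groups are mutually orthogonal.

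Within a group, each $n_1$ allows $\lessapprox1$ values of $\tau_1$, and $\tau_2-s_2n_2=\tau-J+O(\lambda^3)$. By (2.4), the product of the two weights $G$ is $\lessapprox k^{-1}KN^{-2}\langle\tau-J\rangle^{-1}$. By Lemma 2.5, the squared norm of $\mathfrak p$ on the group is

$$\lessapprox k^{-1}K^{7/3}\langle J\rangle^{-1}\langle\tau-J\rangle^{-1}.$$

The sum of these numbers over the groups with a given $\tau$ is $\lessapprox k^{1.36}/\langle\tau\rangle$. Cauchy–Schwarz gives (2.8).

The functions $\varphi_\alpha=(G_Y/T)^{1/2}e^{i\tau t}\phi_j$, with $G_Y=(G^{-1}+k^{-2}G^{-2})^{-1}$, form an orthonormal basis of $Y$. Use $G_Y\le G$ for $\mu\le2\lambda k$ and $G_Y\lesssim k^2\mu^{-4}$ beyond. Then (2.2) and (2.4) give

$$\sum_jG_Y(\tau,\mu_j)\phi_j(x)^2\lessapprox k\qquad(|\tau|\le\lambda k).$$

Apply Cauchy–Schwarz to each time Fourier coefficient of $\sum\varphi_\alpha f_\alpha$, at each $x$. For any positive weight $\sigma(\tau)$ we get

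$$\Big\|\sum\varphi_\alpha f_\alpha\Big\|^2\lessapprox k\Big(\sup_\tau\sum_{|\tau'-\tau|\le\lambda k}\sigma(\tau')^{-1}\Big)\sum\|\sigma^{1/2}f_\alpha\|^2,$$

where $\tau'$ runs over the time frequencies of the $f_\alpha$. The choice $\sigma=1$ gives (2.7). The choice $\sigma=\langle\tau\rangle$, combined with (2.8), gives (2.9). ∎

It remains to control a boundary layer. Set $\zeta=(1+kd)^{-1}$ and $|h|_*=\|h\|+k^{1/3}\|\zeta h\|$. Let $p$ stand for a space-time point together with a component, and define $h_p\in Y$ by $(S_0f)(p)=\langle f,h_p\rangle$.

**Lemma 2.6.** *We have $\|\zeta h\|\lessapprox k^{-2/3}\|h\|_X$ on $X$, $|h|_*\lessapprox\|h\|$ on $Z$, and $|h_p|_*\lessapprox k^{1/2}$.*

*Proof.* By Lemma 2.4 and Cauchy–Schwarz over the clusters present in $h$,

$$\|\zeta h\|^2\lesssim\|h\|_X^2\,\sup_\tau\sum_n\min(1,n^{4/3}k^{-2})\,G(\tau,n).$$

The summand, multiplied by $\langle|\tau|-n\rangle$, is $\lessapprox k^{-1}(k^{1/2}+n)^{-2/3}$ for $n\le2\lambda k$, and $\lesssim k^{-4/3}\min(1,k^2/n)$ beyond. The first two claims follow.

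We have $h_p=PS^*P\delta_p$, with $\delta_p$ the Dirac mass. Let $h_{p,N}$ be its dyadic part $\mu\sim N\le2\lambda k$. Lemma 2.2, (2.2) and (2.4) give $\|h_{p,N}\|_X^2\lessapprox kN$. Hence $\|h_{p,N}\|^2\lessapprox k$ and $\|\zeta h_{p,N}\|^2\lessapprox N^{1/3}$. The part $\mu>2\lambda k$ has norm $\lessapprox\|1_{\mu>2\lambda k}GP\delta_p\|\lessapprox1$. Summing gives the last claim. ∎

## 3. Existence of an approximate solution

This section establishes the following result.

**Theorem 3.1.** *If $\delta$ is a sufficiently small absolute constant and $k$ is large, there is a real $W=(W_1,W_2)\in Y$ such that, with $V=3W^2-\chi^2Q$,*

$$\|W\|_\infty\lessapprox1,\qquad\|\nabla_{t,x}W(1)\|^2\asymp\lambda k^2,\qquad\sup_{t\in I}\|\partial_tW_1(t)\|^2\lesssim k^2/\lambda,\tag{3.1}$$

$$\|\partial_{tt}W-\Delta W+B\partial_tW+kW^3\|_{L^2(I\times\Omega)}\lessapprox k^{-10},\tag{3.2}$$

$$\|h\|_X\lessapprox\|(1+kSV)h\|_X\qquad\text{for all }h\in X.\tag{3.3}$$

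### 3.1. Gaussian estimates

Let $g$ be a finite-dimensional standard Gaussian vector. We write $D$ for the derivative in $g$, $\partial_\eta$ for a directional derivative, and $\|DF\|_H$ for the operator norm of $DF$ with values in $H$.

If the arguments of a multilinear form on Hilbert spaces are split into two groups, the form becomes a bilinear form on two tensor products. Its norm, called a *flattening*, is written for instance $[\xi h|\xi'h']$. We use three known facts.

- **Maurey–Pisier inequality** [15, Theorem 2.2]. If $F$ is a polynomial with values in a normed space, $g'$ is an independent copy of $g$, and $r\ge1$, then $\mathbb E\|F-\mathbb EF\|^r\le(\pi/2)^r\,\mathbb E\|DF(g)g'\|^r$.
- **Equivalence of moments** [12, §3.2]. All $L^r$ norms, $1\le r<\infty$, of a vector-valued Gaussian chaos of order at most two are comparable, with constants depending only on $r$.
- **Iterated noncommutative Khintchine inequality** (Haagerup–Pisier; see [3, Theorem 2.4]). Let $\Theta(\xi,\xi',h,h')$ be a four-linear form on spaces of dimension at most $k^C$. For independent standard Gaussians $\xi,\xi'$, the expected norm of $\Theta(\xi,\xi',\cdot,\cdot)$ is at most $O(\log k)$ times the largest of the four flattenings that separate $h$ from $h'$.

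The next lemma extends these bounds to nonlinear functions of $g$.

**Lemma 3.2.** *Let $F_1,F_2$ be centered polynomials in $g$ with values in finite-dimensional Hilbert spaces $H_1,H_2$, with $\|DF_l\|_{H_l}\lessapprox k^{-1}$. Let $\xi,\xi'$ be independent standard Gaussians of $H_1,H_2$. For every bilinear map $\Theta$ into a normed space,*

$$\|\Theta(F_1,F_2)-\mathbb E\Theta(F_1,F_2)\|\lessapprox k^{-2}\,\mathbb E\|\Theta(\xi,\xi')\|.$$

*Proof.* By Maurey–Pisier it suffices to bound $\Theta(DF_1g',F_2)$ and the symmetric term. Given $g$, the vector $\|DF_1\|\xi$ has the law of $DF_1g'$ plus an independent centered Gaussian. Jensen's and Hölder's inequalities give

$$\|\Theta(DF_1g',F_2)\|_{L^r}\le\|DF_1\|_{L^{2r}}\|\Theta(\xi,F_2)\|_{L^{2r}},$$

with $\xi$ independent of $g$. Given $\xi$, the variable $\Theta(\xi,F_2)$ is centered. The same two steps bound the last norm by $\frac\pi2\|DF_2\|_{L^{2r}}\|\Theta(\xi,\xi')\|_{L^{2r}}$. Equivalence of moments concludes. ∎

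From now on $g$ consists of the real and imaginary parts of complex numbers $g_j$, indexed by $k\le\mu_j\le2k$. Define

$$z^0=k^{-3/2}\operatorname{Re}\sum_jg_je^{i\mu_jt}A(t,\mu_j/k)\phi_j,\qquad R=\chi Lz^0,$$

and let $z$ be the projection of $\chi z^0$ on $Z$. By the derivative bounds on $A$, we have $z-\chi z^0=O(k^{-\infty})|g|$ in every $C^r$ norm. By (2.3), $Lz^0$ is obtained from $z^0$ by replacing $A$ with $A''+BA'$. Hence

$$\|Dz\|_{L^2}+\|DR\|_{L^2}\lessapprox k^{-3/2},\qquad\|Dz\|_Y\lessapprox k^{-1},\qquad|Dz(p)|\lessapprox1.\tag{3.4}$$

Moreover,

$$|3\,\mathbb Ez^2-\chi^2Q|\lessapprox\zeta^2.\tag{3.5}$$

Indeed, $\mathbb E(z^0_l)^2=k^{-3}F(\sqrt{-\Delta}/k)(x,x)$, where $F$ is the even extension of $|A_l(t,\cdot)|^2$. If $kd\le1$, (2.2) suffices. Otherwise write $F=F_0+F_1$, with $\widehat F_0$ supported in $(-kd,kd)$ and $|F_1(\rho)|\lessapprox(kd)^{-2}\langle\rho\rangle^{-4}$. By finite speed of propagation, $F_0$ contributes its Euclidean value $\frac1{2\pi^2}\int_0^\infty F_0\rho^2d\rho$. By (2.2), $F_1$ contributes $\lessapprox(kd)^{-2}$.

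We call $y$ **admissible** if it is an odd polynomial in $g$ with values in $Y$ and, uniformly in $p$ and in deterministic unit vectors $\eta$,

$$\|Dy\|_Y\lessapprox k^{-1},\qquad\|\partial_\eta y\|_X\lessapprox\varepsilon k^{-1},\qquad|Dy(p)|\lessapprox\varepsilon,\qquad|\mathbb E\,\partial_\eta y(p)|\lessapprox\varepsilon^2.\tag{3.6}$$

For such $y$,

$$\|z\|_\infty\lessapprox1,\qquad\|y\|_\infty\lessapprox\varepsilon,\qquad\|\mathbb E(zy)\|_\infty\lessapprox\varepsilon^2.\tag{3.7}$$

The last bound follows by Gaussian integration by parts. The first two hold at each point by Maurey–Pisier. Elements of $Y$ satisfy $\|\nabla_{t,x}h\|_\infty\lesssim k^C\|h\|_\infty$, hence $\|h\|_\infty\lesssim k^{C/r}\|h\|_{L^r}$. Taking $r$ large gives the suprema.

### 3.2. The linearized operator

Fix an even $\vartheta\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and $\psi_0\in C_c^\infty(\frac14,4)$ equal to $1$ on $[\frac12,3]$. Put $M=\vartheta(\tau/\nu)$ and $\Lambda=\psi_0(\mu/k)$. For $h\in X$ and $m\in L^2_\nu$, let

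$$\mathcal Mh=6M(zh),\qquad\mathcal Um=k\Lambda S_0(zm).$$

Thus $\mathcal Mh$ is the slow change of mass caused by a perturbation $h$, and $-\mathcal Um$ is the response of the wave to a change of mass $m$. Only the high part of $h$ enters $\mathcal Mh$, and $zm$ is high. Therefore

$$\|\mathcal M\|_{X\to L^2}\lessapprox k^{-1/2},\qquad\|z\mathcal M\|_{X\to X'}\lessapprox k^{-1},\qquad\|\mathcal U\|_{L^2_\nu\to X}\lessapprox k^{1/2}.\tag{3.8}$$

For the same reason, (2.5) and (2.7) show that the form $\langle\xi h,m\rangle$ on $Z\times X\times L^2_\nu$ satisfies

$$[m|\xi h]\lessapprox k^{1/2},\qquad[h|\xi m]\lessapprox\nu^{1/2},\qquad[\xi|hm]\lessapprox\nu^{1/2},\tag{3.9}$$

the last bound for $h$ in the part $\mu\le4k$ of $Y$. By the dual of (2.7), every deterministic $h\in L^2$ satisfies

$$\|1_{|\tau|\le\nu}(zh)\|\lessapprox\varepsilon\|h\|.\tag{3.10}$$

When two forms are contracted along one argument, we bound flattenings of the result by composing operators, the contracted argument being an output of one and an input of the other.

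**Proposition 3.3.** *Let $y$ be admissible and $V=3(z+y)^2-\chi^2Q$. Then $\|V\|_\infty\lessapprox1$ and*

$$\|V-z\mathcal M\|_{X\to X'}\lessapprox k^{-1.01}.\tag{3.11}$$

*For deterministic $h,h'\in Y$,*

$$\|Vh\|_{X'}\lessapprox\varepsilon k^{-1/2}|h|_*,\qquad|\mathbb E\langle Vh,h'\rangle|\lessapprox\varepsilon^2|h|_*|h'|_*.\tag{3.12}$$

*Proof.* We work on one component. With $q_1=z^2-\mathbb Ez^2$ and $q_2=zy-\mathbb E(zy)$,

$$V=3q_1+6q_2+(3\mathbb Ez^2-\chi^2Q)+(6\mathbb E(zy)+3y^2).$$

The sup bound follows from (3.7). The third term is $\lessapprox\zeta^2$ and the fourth is $\lessapprox\varepsilon^2$. By Lemma 2.6 and (2.5), both satisfy (3.12), and their norms from $X$ to $X'$ are $\lessapprox k^{-4/3}$ and $\lessapprox k^{-1.1}$. It remains to treat the centered terms $q_1,q_2$.

*Proof of (3.12).* The function $q_lh$ has time frequencies at most $K/2$. Its part $\mu>K$ thus has $X'$ norm $\lessapprox K^{-1}\|h\|$. For the rest, apply Lemma 3.2 to the map $(\xi,\xi')\mapsto\xi\xi'h$ from $Z\times Y$ to the dual of $X_K$. Its root mean square norm is the norm of $\mathfrak p^*h$ in $Y\otimes Z\otimes X_K$. So (2.9) gives

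$$\|q_lh\|_{X'}\lessapprox k^{-0.82}\|h\|\le\varepsilon k^{-1/2}\|h\|.$$

*Reduction of (3.11) to $X_K$.* The operators $q_1,q_2,z\mathcal M$ are symmetric, have $L^2$ norm $\lessapprox1$, and shift time frequencies by at most $K/4$. Let $h\perp X_K$. Its part $|\tau|\le K/2$ has $L^2$ norm $\lesssim K^{-1}\|h\|_X$. Its other part interacts only with frequencies $|\tau|\ge K/4$, where $G\lesssim K^{-1}$. So $h$ contributes $\lessapprox K^{-1}$ to the operator norm, and we may take $h,h'\in X_K$.

*The term $q_2$.* If $h$ or $h'$ is high, (2.5) and (3.7) give the bound $\varepsilon k^{-3/4}=k^{-1.05}$. If both are low, consider $\langle\xi h,\xi'h'\rangle$ with $\xi\in Z$ and $\xi'\in Y$. By (2.9), $[h|\xi\xi'h']\lessapprox k^{-1/4+1.18}=k^{0.93}$. Since $\xi h$ has time frequencies $|\tau|\ge k/3$, (2.8) and (2.7) give

$$[\xi h|\xi'h']\lessapprox k^{0.68-1/2}\,k^{1-1/4}=k^{0.93}.$$

The other two flattenings follow by symmetry. Lemma 3.2 and the Khintchine inequality give the bound $k^{-1.07}$.

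*The term $q_1$.* For $\xi,\xi'\in Z$ consider

$$\Theta=\langle\xi h,\xi'h'\rangle-\langle M(\xi h),\xi'h'\rangle-\langle M(\xi h'),\xi'h\rangle.$$

In $[h|\xi\xi'h']$, the first term contributes $k^{0.93}$ as above. The others contribute $(k\nu)^{1/2}$, by composing the first two bounds in (3.9).

In $[\xi h|\xi'h']$, the first two terms combine into $\langle(1-M)(\xi h),\xi'h'\rangle$. By (2.8), used on both factors, this contributes $\nu^{-1}k^{1.36}=k^{0.96}$. The third contributes $\nu$, by composing $h\mapsto(\xi',m)$ with $(\xi,m)\mapsto h'$.

As $\Theta$ is symmetric in $h,h'$, we conclude that $\Theta(z,z)-\mathbb E\Theta(z,z)$ has norm $\lessapprox k^{-1.04}$. Finally,

$$3q_1-z\mathcal M=3\big(\Theta(z,z)-\mathbb E\Theta(z,z)\big)-\mathbb E(z\mathcal M),$$

and $\|\mathbb E(z\mathcal M)\|_{X\to X'}\lessapprox\varepsilon^2k^{-1}$ by (3.10) and (2.5). ∎

The operator $\mathcal U\mathcal M$ need not be small. However, a slow change of mass mainly alters the phase of $z$ and hardly alters its intensity. This makes $\mathcal M\mathcal U$ small.

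**Proposition 3.4.** *On $L^2_\nu$, the operator $\mathcal R=\mathbb E(\mathcal M\mathcal U)$ has norm at most $\frac12$ for both the $L^2$ and the $L^\infty$ norms. Moreover $\|\mathcal M\mathcal U-\mathcal R\|_{L^2_\nu\to L^2_\nu}\lessapprox\varepsilon$.*

*Proof.* *The fluctuation.* Each matrix entry of $\langle\Lambda S_0(\xi m),\xi'Mm'\rangle$ is a contraction of two forms (3.9) along $h$, through the operator $\Lambda S_0:X'\to X$. Thus

$$[m|\xi\xi'm']+[m'|\xi\xi'm]\lessapprox(k\nu)^{1/2},\qquad[\xi m|\xi'm']+[\xi'm|\xi m']\lessapprox\nu.$$

The form depends on $m,m'$ only through a space of dimension at most $k^C$. Lemma 3.2 and the Khintchine inequality give $\|\mathcal M\mathcal U-\mathcal R\|\lessapprox k\cdot k^{-2}(k\nu)^{1/2}=\varepsilon$.

*The mean.* To a symbol $c(\mu,\mu')$ associate the operator on $\Omega$ with kernel

$$k^{-3}\sum_{\mu_j,\mu_{j'}\le4k}c(\mu_j,\mu_{j'})\,\phi_j(x)\phi_j(x')\phi_{j'}(x)\phi_{j'}(x').$$

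It vanishes if $c$ is antisymmetric. If $c=c_1(\mu)c_2(\mu')$, Cauchy–Schwarz and (2.2) bound the $L^1$ norm of the kernel in either variable by $C\|c_1\|_\infty\|c_2\|_\infty$. This bounds the operator on $L^2$ and on $L^\infty$. By superposition, we may further multiply $c$ by the Fourier transform of a finite measure, at the cost of its total variation. All norms below are estimated in this way.

Write $\rho=\mu/k$ and $\rho'=\mu'/k$. By (2.3) and (2.6), the kernel of $L^{-1}$ on a mode with $\frac14\le\rho\le4$ is

$$1_{s<t}\,\mu^{-1}\operatorname{Im}\big(e^{i\mu(t-s)}U(t,s,\rho)\big),$$

up to an error $\lessapprox k^{-2}$. In view of the time frequencies, $\mathcal M\mathcal Um=6kM(z\Lambda S(zm))$. So, up to an error $\lessapprox k^{-1}$, the entry $\mathcal R_{ll'}$ is $6M$ composed with the integral operator in time whose symbol at $(t,s)$ is

$$\chi(t)^2\chi(s)^2\,1_{s<t}\operatorname{Im}\big(e^{i\mu(t-s)}\alpha(\rho)\big)\operatorname{Re}\big(e^{-i\mu'(t-s)}\tilde\alpha(\rho')\big).$$

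Here $\alpha=\psi_0U_{ll'}(t,s)/\rho$ and $\tilde\alpha=\overline{A_l(t)}A_{l'}(s)$.

The operator $M$ is a convolution in $t$ at scale $1/\nu$. In this convolution, freeze all factors except the exponentials at the output time. The error has norm $\lessapprox1/\nu$, because a time shift by $t'$ changes the indicator only on an $s$-interval of length $|t'|$. The terms oscillating at frequency $\mu+\mu'$ then disappear, and the symbol becomes

$$\tfrac12\chi(t)^2\chi(s)^2\,1_{s<t}\,\vartheta\Big(\frac{\mu-\mu'}\nu\Big)\operatorname{Im}\big(e^{i(\mu-\mu')(t-s)}\alpha(\rho)\tilde\alpha(\rho')\big).$$

Let $H_{ll'}=\alpha\tilde\alpha=\rho^{-1}\overline{A_l(t)}\,U_{ll'}(t,s)A_{l'}(s)$. Replace $\alpha(\rho)\tilde\alpha(\rho')$ by $\frac12(H_{ll'}(\rho)+H_{ll'}(\rho'))$. The difference is $\rho-\rho'$ times a smooth function whose derivatives of order at most $4$ are $\lessapprox1$. Owing to the factor $\vartheta$, the replacement costs $\lessapprox\nu/k$.

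Now $\operatorname{Re}H_{ll'}$ is multiplied by $\sin((\mu-\mu')(t-s))$, so it gives an antisymmetric symbol. Only $\operatorname{Im}H_{ll'}$ remains. Since $H_{l1}+H_{l2}=|A_l(t)|^2/\rho$ is real, Lemma 2.1 gives

$$|\operatorname{Im}H_{ll'}|\le|H_{l1}|\lesssim T/\lambda.$$

After integration in $s$, both norms of $\mathcal R$ are $\lesssim T^2/\lambda+\lambda^C(\nu^{-1}+\nu/k)$, which tends to $0$. ∎

Define $\mathcal J=1-\mathcal U(1+\mathcal R)^{-1}\mathcal M$. This is an even polynomial in $g$.

**Corollary 3.5.** *We have $\|\mathcal J\|_{X\to X}\lessapprox1$. If $V$ satisfies (3.11) and $\mathcal L$ is $1+kSV$ or $1+kS_0V$, then*

$$\|\mathcal J\mathcal L-1\|_{X\to X}+\|\mathcal L\mathcal J-1\|_{X\to X}\lessapprox k^{-0.01}.$$

*Proof.* The first claim follows from (3.8). For $m\in L^2_\nu$, we have $G\lesssim k^{-3/2}$ on the spectrum of $(1-\Lambda)(zm)$. Also $\Lambda(S-S_0)(zm)=(1-P)\Lambda S(zm)$, and $G\lesssim k^{-2}$ on its spectrum. By Lemma 2.2, both $kS(zm)$ and $kS_0(zm)$ differ from $\mathcal Um$ by $\lessapprox k^{1/4}\|m\|$ in $X$. Hence $\|\mathcal L-1-\mathcal U\mathcal M\|\lessapprox k^{-0.01}$. It remains to apply Proposition 3.4 and (3.8) to the identity

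$$\mathcal J(1+\mathcal U\mathcal M)-1=-\mathcal U(1+\mathcal R)^{-1}(\mathcal M\mathcal U-\mathcal R)\mathcal M$$

and to its analogue for the reverse product. ∎

### 3.3. The iteration

We look for $W=z+y$, where $y$ nearly annihilates

$$F(y)=y+S_0f(y),\qquad f(y)=k\big((z+y)^3-\chi^2Q(z+y)\big)+R.$$

**Lemma 3.6.** *If $y$ is admissible, so are $S_0f(y)$ and $\mathcal Jy$.*

*Proof.* Both are odd polynomials with values in $Y$.

For $y'=S_0f(y)$, we have $Dy'=kS_0V(Dz+Dy)+S_0DR$. The last term is $\lessapprox k^{-7/4}$ in $Y$ and $\lessapprox k^{-1}$ at each point, so it satisfies (3.6). For the main term, (3.8) and (3.11) give $\|V\|_{X\to X'}\lessapprox k^{-1}$. With Lemma 2.2 this yields the first bound in (3.6). The second follows in the same way, using (3.12) for $h=\partial_\eta z$, since $|\partial_\eta z|_*\lessapprox k^{-3/2}$.

At $p$, the main term equals $k\langle Vh_p,Dz+Dy\rangle$. By (3.12) and Lemma 2.6, $\|Vh_p\|_{X'}\lessapprox\varepsilon$. This gives the third bound. The fourth follows from

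$$k|\mathbb E\langle Vh_p,\partial_\eta z\rangle|+k\,\mathbb E\big(\|Vh_p\|_{X'}\|\partial_\eta y\|_X\big)\lessapprox\varepsilon^2.$$

For $\mathcal Jy$, let $m=(1+\mathcal R)^{-1}\mathcal My$. Proposition 3.4 and (3.6)–(3.8) give

$$\|m\|_\infty\lessapprox\varepsilon,\quad\|\mathbb Em\|_\infty\lessapprox\varepsilon^2,\quad\|Dm\|_{L^2}\lessapprox k^{-3/2},\quad\|\partial_\eta m\|\lessapprox\varepsilon k^{-3/2}.$$

We have $D(\mathcal Um)=k\Lambda S_0(m\,Dz+z\,Dm)$, and the argument of $S_0$ is high. So Lemma 2.2 and (2.5) give the first two bounds. Next,

$$D(\mathcal Um)(p)=k\langle\Lambda h_p,m\,Dz\rangle+k\langle1_{|\tau|\le\nu}(z\Lambda h_p),Dm\rangle.$$

Here $\|h_p\|\lessapprox k^{1/2}$, and $\|1_{|\tau|\le\nu}(z\Lambda h_p)\|\lessapprox\varepsilon k^{1/2}$ by (3.10). As $Dz$ is deterministic, the last two bounds follow. ∎

*Proof of Theorem 3.1.* Set $y_0=0$ and $y_{n+1}=y_n-\mathcal JF(y_n)$ for $n<4000$. By Lemma 3.6, these finitely many functions are admissible. Let $V_n$ be their potentials. Then

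$$F(y_{n+1})=F(y_n)-(1+kS_0\tilde V)\mathcal JF(y_n),\qquad\tilde V=\tfrac12(V_n+V_{n+1})-\tfrac12(y_{n+1}-y_n)^2.$$

By Proposition 3.3, (3.7) and (2.5), $\tilde V$ satisfies (3.11). Corollary 3.5 gains a factor $k^{-0.01}$ at each step, and $\|F(0)\|_X\lessapprox k$. For $y=y_{4000}$ we obtain

$$\|F(y)\|_X\lessapprox k^{-39}.$$

We now fix one value of $g$ for which the finitely many estimates needed below hold, together with $|g|^2\lesssim k^3$ and $\sum|g_j|^2\psi(\mu_j/k)^2\asymp k^3$. This is possible by Markov's and Chebyshev's inequalities and Weyl's law. Put $W=z+y$ and $f=f(y)$. Then (3.3) follows from Corollary 3.5.

*Proof of (3.1).* We have $\|f\|\lessapprox k$ and $y=F(y)-S_0f$, so $\|G^{-1}y\|\lessapprox k$. The part $\mu>2\lambda k$ of $\nabla y$ is therefore $\lessapprox1$ in $L^2$, and $\lessapprox k^{1/2}$ in $L^\infty_tL^2_x$ by Bernstein's inequality in time. The rest of $\nabla y$, and $\partial_ty$, are controlled by $\lambda k\|y\|_\infty$. Thus

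$$\sup_t\|\nabla_{t,x}y(t)\|\lessapprox\varepsilon k.$$

Now (3.1) follows from (3.7), the formula for $z^0$ and Lemma 2.1.

*Proof of (3.2).* On $I$, the function to be estimated equals

$$(Lz-R)+LF(y)+(1-P)f+L\,1_{|\tau|>\lambda k}SPf.$$

The first term is $O(k^{-\infty})$, and the second is $\lessapprox k^{24-39}$. Since $f$ vanishes on $\partial\Omega$ and $\|\nabla f\|\lessapprox k^2$, we have $\|1_{\mu>k^{12}}f\|\lessapprox k^{-10}$. It remains to bound the parts $|\tau|>\lambda k$.

Say that $h$ is *regular* in a space $H$ of functions on $\Omega$ if $\|\partial_t^rh\|_{L^2_tH}\le C_rk^{r+C}$ for all $r$, with $C$ independent of $r$. The part $|\tau|>\lambda k$ of such a function is $O(k^{-\infty})$, as are its time derivatives. We use three observations.

- The function $z$ is regular in $H^1_0$. The functions $R$ and $zm$ are regular in $L^2$ if $m\in L^2_\nu$ and $\|m\|\le k^C$.
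- The cube of a function regular in $H^1_0$ is regular in $L^2$, by Leibniz's rule and Sobolev's inequalities.
- $S$ and $S_0$ map functions regular in $L^2$ to functions regular in $H^1_0$. This follows by differentiating $Lh=\chi f$ in time and applying (2.6) inductively, since $\lambda^Ck^{1/2}|Q^{(r)}|\le C_rk^r$ for $r\ge1$.

Each $y_{n+1}$ has the form $-S_0f(y_n)+\mathcal Um$. By induction, $y$, $f$ and $SPf$ are regular. As $SPf$ has spatial frequencies at most $k^{12}$, the remaining terms are $O(k^{-\infty})$. ∎

## 4. Stabilization

### 4.1. Slow decay of large solutions

*Proof of Theorem 1.1.* Take $W$ and $V$ from Theorem 3.1. Let $w$ solve (2.1) with the same data as $W$ at $t=1$. On $I$, the difference $e=w-W$ satisfies

$$(L+kV)e=\mathcal F,\qquad\mathcal F=-\mathrm{Res}-k(3We^2+e^3),$$

where $\mathrm{Res}$ is the function in (3.2). For $t_*\in I$ set $n(t_*)=\sup_{1\le t\le t_*}\|\nabla_{t,x}e(t)\|$.

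Replace $\mathcal F$ by $0$ outside $[1,t_*]$, and solve $(L+k\chi^2V)\tilde e=\mathcal F$ on $[0,T]$ with zero data. By uniqueness, $\tilde e=e$ on $[1,t_*]$. The function $h=\chi\tilde e$ satisfies $h=S(\mathcal F-kVh)$, so $h\in X$. By (3.3), Lemma 2.2 and (2.5),

$$\|e\|_{L^2((1,t_*)\times\Omega)}\lessapprox k^{-1/2}\|\mathcal F\|.$$

The energy estimate for $\partial_{tt}-\Delta+B\partial_t$ then gives $n(t_*)\lessapprox k^{1/2}\|\mathcal F\|$. By (3.2) and the embedding $H^1_0\subset L^6$, for large $k$,

$$n(t_*)\le k^{-9}+k^2\big(n(t_*)^2+n(t_*)^3\big).$$

Since $n(1)=0$, continuity gives $n(T-1)\le2k^{-9}$.

Let $(u,v)(t)=k^{1/2}w(1+t)$. This solves (1.1). Its initial potential energy is $\lessapprox k^2$, so (3.1) gives

$$E(0)\asymp\lambda k^3,\qquad E(0)-E(T-2)=ak\int_I\|\partial_tw_1\|^2dt\lesssim\frac{Tk^3}\lambda\lesssim\frac{E(0)}\lambda.$$

Given a large $E_0$, choose $k$ with $k^{3+\delta}=c_1E_0$, where $c_1$ is small enough that $E(0)\le E_0$. Then $E(0)\ge cE_0$. With $\gamma=\delta/10$ and $E_0$ large, we have $T-2\ge E_0^\gamma$, and the relative loss of energy is at most $E_0^{-\gamma}$. ∎

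### 4.2. Exponential decay with an explicit rate

*Proof of Theorem 1.2.* Define

$$I_1=\langle u_t,v_t\rangle+\langle\nabla u,\nabla v\rangle+\langle u^3,v\rangle,\qquad I_2=\langle u,u_t\rangle+\langle v,v_t\rangle+b\langle u,v\rangle.$$

Both are $O(E)$. For regular solutions, and then for all solutions by density,

$$I_1'=-b\|v_t\|^2+\langle bu_t-av_t+3u^2v-v^3,u_t\rangle,$$

$$I_2'\le2\|u_t\|^2+2\|v_t\|^2-2E+\langle2bv-au,u_t\rangle.$$

Put $I_3=I_2+\frac2bI_1$. By Sobolev's and Young's inequalities,

$$I_3'\le-2E+C(1+E)E^{1/2}\|u_t\|\le-E+C(1+E(0))^2\|u_t\|^2.$$

Take $C_0=C_1(1+E(0))^2$ with $C_1$ large. Then $\mathcal E=C_0E+I_3$ lies between $\frac12C_0E$ and $\frac32C_0E$, and $\mathcal E'\le-E\le-\frac2{3C_0}\mathcal E$. The theorem follows. ∎

**Remark 4.1.** If $a\,\partial_tv$ is added to the second equation of (1.1), then $I_2'\le-E+C(\|u_t\|^2+\|v_t\|^2)$, and both velocities are now dissipated. The same argument, with $I_2$ alone, gives exponential decay with constants independent of the data. The slow decay in Theorem 1.1 is therefore caused by the damping being indirect.
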